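# Pre-validation for External Predictors: Inference with Arbitrary Learners under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-validation compresses many genomic features into one out-of-fold predictor, which then enters a regression with a few clinical variables. We study inference on the clinical coefficients when the genomic effects cannot be learned consistently, so that the usual second stage is biased. We give a version of pre-validation that yields asymptotically exact confidence intervals for every learner with bounded predictions, without assuming sparsity, stability or accuracy.

The $p$ features are Gaussian with unknown covariance. They are observed on $M>p$ subjects, of whom $n$ have clinical data. We require $n\ll p$, $pM/(M-p)\ll n^2$ and $o(p/n)$ folds. The response and clinical variables are either jointly Gaussian with the features or follow a fixed multi-index law, which may be discrete if a little noise is added.

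The standard error is an explicit function of the pre-validated prediction error. In the jointly Gaussian model with $M\ge(1+c)p$, conditionally on the sample covariance of the features, we prove a converse with the same constant. For any bounded prior on the effects, a lower bound on prediction error that survives slight side information gives a local minimax bound for the clinical coefficients.

## 1 Introduction

Biomedical studies often record a few clinical variables together with thousands of genomic features. Tibshirani and Efron (2002) introduced pre-validation to combine them. The genomic, or *internal*, features are reduced to an out-of-fold prediction of the response. The response is then regressed on this prediction and on the clinical, or *external*, predictors.

Höfling and Tibshirani (2008) and Shang, Chatterjee, Hastie and Tibshirani (2025) derived the null distribution of the statistic for the pre-validated predictor, with a fixed number of features. Shang et al. leave inference for the external predictors open. This is often the main scientific question: does an exposure or treatment matter once the genomic features are accounted for?

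The obstacle is bias. Whatever the learner misses remains a confounder, and with dense effects and $p\gg n$ it misses a great deal. We show that this bias can be removed for every learner, while training on almost all subjects and using all of them for inference. Our main assumptions are that the features are Gaussian and that they are available for more than $p$ subjects, most of whom need no clinical data.

The paper has three aims:

1. to give a form of pre-validation whose key statistic has an exact distributional representation for every learner, in the jointly Gaussian model;
2. to derive confidence intervals for the external coefficients when $n\ll p$ and $pM/(M-p)\ll n^2$, including for binary variables;
3. to show, in the jointly Gaussian model, that the variance formula behind these intervals is also a lower bound once the best attainable prediction error is substituted.

Section 2 describes the procedure and earlier work. Section 3 gives its distribution, and Section 4 treats efficiency. Section 5 applies the results to heritability, and Section 6 concludes. Proofs are in the appendices.

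## 2 Pre-validation for External Predictors

### 2.1 Model

Let $z_1,\dots,z_M$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ nonsingular and unknown. We call these $M$ subjects the *panel*. For the first $n$ of them we also observe a response and $e$ external predictors. Subjects are i.i.d. and all variables have mean zero.

Put $k=e+1$, which is fixed. Collect the data of the $n$ subjects in $Z\in\mathbb R^{n\times p}$ and $Y=[y\ \ X]\in\mathbb R^{n\times k}$. Write the population linear projection as
$$Y=ZB+E,\qquad \Omega=\text{covariance of a row of }E .$$
The coefficient of $x$ in the regression of $y$ on $(x,z)$ is
$$\beta=\Omega_{xx}^{-1}\Omega_{xy}.$$
It equals $\beta_0$ in the model $\mathbb E[y\mid x,z]=x^T\beta_0+f(z)$ whenever either $f$ or $\mathbb E[x\mid z]$ is linear.

We consider two models. In both, $\Sigma$ and the directions of the effects may vary arbitrarily with $n$.

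- **Gaussian model.** The vector $(z,y,x)$ is jointly Gaussian. The covariance of $(y,x)$ stays bounded, and $\Omega\to\Omega_0\succ0$.
- **Index model.** The pair $(y,x)$ depends on $z$ only through $V^Tz\in\mathbb R^r$, where $V^T\Sigma V=I_r$. The law of $(V^Tz,y,x)$ does not change with $n$, has a density, and has finite fourth moments. Here $\Omega=\Omega_0$.

The density requirement can always be arranged. Add independent $N(0,\eta I_k)$ noise to the rows of $Y$, for any fixed $\eta>0$, and subtract $\eta I_k$ from the final estimate of $\Omega$. This covers, for example, a binary treatment with a dense logistic propensity score.

A simple case shows why the usual second stage fails.

**Proposition 1.** *Let $\Sigma=I$, $\|b\|=1$, $y=Zb+\epsilon$ and $x=Zb+\epsilon'$, with independent standard normal errors, so that $\beta=0$. Let $y_{PV}$ be any $K$-fold pre-validated predictor built from $(Z,y)$, with $K=o(n)$. Let $\rho$ be the cosine between $y_{PV}$ and $Zb$. Then the coefficient of $x$ in the regression of $y$ on $(x,y_{PV})$ is*
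$$\frac{1-\rho^2}{2-\rho^2}+o_P(1).$$

So the usual estimate is consistent only if the learner recovers the whole signal.

### 2.2 Methodology

Define
$$\theta=1-\frac pM,\qquad p_*=\frac p\theta,\qquad \kappa=\frac{M(p-n)}{p(M-n)} .$$

> **Algorithm 1: Whitened Pre-validation**
>
> 1. Compute $S=M^{-1}\sum_{i\le M}z_iz_i^T$. Multiply $[Z\ \ Y]$ on the left by a uniformly random $n\times n$ orthogonal matrix, keeping the same names.
> 2. Form the relationship matrix $G=ZS^{-1}Z^T/p$. Set $\tilde Z=G^{-1/2}Z$ and $\tilde Y=G^{-1/2}Y$.
> 3. Split the rows into $K$ folds. Predict each fold of $\tilde Y$ from $S$, $\tilde Z$ and the other folds of $\tilde Y$. Call the result $\tilde Y_{PV}$.
> 4. Set $R=\tilde Y-\tilde Y_{PV}$ and
> $$\hat T=\frac{R^TR}{n},\qquad \hat\Omega=\frac{(p-n)^2}{\theta p n^2}\,R^T(\kappa G^{-1}-I)R,\qquad \hat\beta=\hat\Omega_{xx}^{-1}\hat\Omega_{xy}.$$

A *learner* is any measurable, possibly randomized, rule for step 3, including all of its tuning. We require only that the mean square of its predictions in each fold be at most a fixed constant. Rescaling enforces this. The learner must not be given $G$ or the unwhitened rows.

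The idea is as follows. After whitening, the signal $\tilde ZB$ has no preferred direction relative to $G$, while the noise has covariance proportional to $G^{-1}$. The matrix $\kappa G^{-1}-I$ has mean close to zero, so it cancels the signal, learned or not, and detects the noise. Pre-validation keeps the learner from removing any of that noise.

### 2.3 Related Work

Double machine learning (Chernozhukov et al., 2018) regresses one cross-fitted residual on another. It needs the product of the two learning errors to be $o(n^{-1/2})$. Without further structure, that product cannot be removed from the error (Balakrishnan, Kennedy and Wasserman, 2023).

The closest setting to ours is that of Celentano and Montanari (2021). For Gaussian features with $p$ proportional to $n$, they use information about $\Sigma$ to cancel the bias left by inconsistent penalized fits. Celentano and Wainwright (2023) treat a related missing-data problem. These corrections rely on the form of convex estimators. Chen, Liu and Mukherjee (2024) obtain asymptotically normal moment estimators that use no learner.

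Higher-order influence functions (Robins et al., 2008; Liu, Mukherjee and Robins, 2020) do allow arbitrary learners, and correct them by a quadratic statistic on held-out data. When $p\gg n$, holding out a fraction $\alpha$ multiplies the variance by $\alpha^{-2}$. Rotating over $K$ folds still uses only a fraction $1/K$ of the pairs of subjects. Algorithm 1 avoids this trade-off between training and inference.

Our contrast of eigen-directions comes from variance estimation (Dicker, 2014; Janson, Barber and Candès, 2017), where Verzelen and Gassiat (2018) established the minimax rate $\sqrt p/n$. Versions based on convex fits appear in Bayati, Erdogdu and Montanari (2013), Bellec (2020), and Song, Lin and Sur (2024). Step 2 is the preconditioner that Jia and Rohe (2015) used for variable selection. We use it to hide $G$ from the learner.

## 3 Analytical Distribution of the Test Statistic

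### 3.1 An Exact Representation

Imagine that $(y,x)$ had been recorded for the whole panel. Let $B_M$ be the resulting least squares coefficient matrix, and let $M\Omega_M$ be the residual cross-product matrix. Put $\Xi=\tilde Y-\tilde ZB_M$. We write $\mathcal W_d(\nu,\cdot)$ for the Wishart law.

**Theorem 1.** *Assume the Gaussian model, with $p\ge n\ge k$ and $M\ge p+2k$. Let $R$ be any $n\times k$ matrix of full rank computed from $(S,\tilde Z,\tilde Y)$ and independent randomness. Then*
$$R^TG^{-1}R=\frac pM\,\Psi^{1/2}(I+\mathbf F)\Psi^{1/2},\qquad \Psi=R^TR+\frac1pR^T\Xi\,\Omega_M^{-1}\Xi^TR .$$
*The matrix $\mathbf F$ is independent of $(S,B_M,\Omega_M,\tilde Z,\tilde Y,R)$. It has the law of $W_1^{-1/2}W_2W_1^{-1/2}$ for independent*
$$W_1\sim\mathcal W_k(p-n+2k,I),\qquad W_2\sim\mathcal W_k(M-p-k,I).$$

When $p\gg n$, the matrix $\mathbf F$ carries the leading error of $\hat\Omega$. Its independence from everything the learner sees is the reason no stability condition is needed.

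### 3.2 Confidence Intervals

Let $\psi(\Omega)$ be a real function, continuously differentiable near $\Omega_0$. Write $d\psi=\operatorname{tr}(H\,d\Omega)$ at $\Omega_0$, with $H$ symmetric, and assume $H\neq0$. Let $\hat H$ be the gradient at $\hat\Omega$.

**Theorem 2.** *Assume the Gaussian model or the index model, and take any sequence of learners.*

*(i) If $p/n\to\infty$, $p_*=o(n^2)$ and $K=o(p/n)$, then*
$$\frac{n\,\{\psi(\hat\Omega)-\psi(\Omega)\}}{\sqrt{2p_*\operatorname{tr}(\hat H\hat T\hat H\hat T)}}\xrightarrow{d}N(0,1).$$

*(ii) If $p/n\to\gamma\in(1,\infty)$, $M\ge(1+c)p$ for some $c>0$, and $K$ is fixed, then $\hat\Omega-\Omega=O_P(n^{-1/2})$.*

*In the Gaussian model both statements also hold given $S$, provided $B^TSB$ stays bounded.*

To apply this to $\beta_j$, put $a=(1,-\hat\beta^T)^T$. Let $u$ be the $j$th column of $\hat\Omega_{xx}^{-1}$ preceded by a zero. Then $\hat H=(au^T+ua^T)/2$, which gives the following.

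**Corollary 2.1.** *Under the conditions of (i), $(\hat\beta_j-\beta_j)/\widehat{\rm se}_j\xrightarrow{d}N(0,1)$, where*
$$\widehat{\rm se}_j^{\,2}=\frac{p_*}{n^2}\Big\{(a^T\hat Ta)(u^T\hat Tu)+(a^T\hat Tu)^2\Big\}.$$

A poor learner therefore widens the interval but does not invalidate it. Predicting zero gives $\hat T\approx\operatorname{Cov}(y,x)$, the method-of-moments benchmark. A learner that halves this matrix halves the standard error.

Not knowing $\Sigma$ only replaces $p$ by $p_*$. In particular the panel may be barely larger than $p$: the condition $p_*=o(n^2)$ holds whenever $p=o(n^2)$ and $M-p\gg p^2/n^2$.

## 4 Efficiency

Could another method do better without predicting better? We study this in the Gaussian model, conditionally on $S$. Conditioning removes $\Sigma$ from the distribution of the data, and after a change of coordinates we may take $S=I$. Throughout this section,
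$$p/n\to\infty,\qquad p=o(n^2),\qquad M\ge(1+c)p .$$

Let $\pi_n$ be any priors on $B$ supported in a Frobenius ball of fixed radius. They need not have independent coordinates or any other structure. Define
$$\operatorname{Err}(\hat B)=\Omega_0+(\hat B-B)^T(\hat B-B),\qquad v(T)=2\operatorname{tr}(HTHT).$$
The function $v$ is increasing on positive semidefinite matrices. Fix a small $\delta>0$ and a matrix $T\succ0$.

**Theorem 3.** *Let $B\sim\pi_n$ and $\Omega=\Omega_0$, and let $N$ be an independent standard Gaussian matrix. Suppose every sequence of randomized rules $\hat B$ that sees $(Z,Y)$ and $B+N/\sqrt{\delta n}$ satisfies $\operatorname{Err}(\hat B)\succeq T-o_P(1)$.*

*Let $\Theta_n$ consist of the pairs $(B,\Omega)$ with $B$ within $\delta$ of the support of $\pi_n$ and $\Omega$ within $\delta$ of $\Omega_0$, in Frobenius norm. Then every estimator $\hat\psi$ satisfies*
$$\liminf_{n\to\infty}\ \frac{n^2}{p_*}\sup_{(B,\Omega)\in\Theta_n}\mathbb E\big[(\hat\psi-\psi(\Omega))^2\mid S\big]\ \ge\ v(T).$$

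The noisy copy of $B$ plays the role of summary statistics from a small additional study. The next result shows that whitening loses no predictive accuracy.

**Theorem 4.** *Suppose a rule $\hat B$, given $\lfloor(1-2\delta)n\rfloor$ unwhitened subjects, satisfies $\operatorname{Err}(\hat B)\preceq T+o_P(1)$ whenever $B\sim\pi_n$ and $\Omega\to\Omega_0$. It can be converted into a learner for Algorithm 1, run on $\lceil(1-\delta)n\rceil$ of the subjects with a fixed number $K\ge1/\delta$ of equal folds, such that*
$$\hat T\preceq T+o_P(1)\qquad\text{when }B\sim\pi_n,\ \Omega=\Omega_0 .$$
*The conversion uses neither $\pi_n$ nor $\Omega_0$, apart from a large enough bound on the predictions. The squared standard error in Theorem 2 is then at most*
$$(1-\delta)^{-2}\{v(T)+o_P(1)\}\,p_*/n^2 .$$

The two bounds meet as $\delta\to0$ whenever the optimal prediction error has a deterministic limit that is continuous under these small changes of information. They need not meet exactly at a phase transition of the prediction problem.

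For fixed $n$ and $p$, as $M\to\infty$, the conditional law of $Z$ converges in total variation to that of independent $N(0,S)$ rows. So Theorem 3 also gives an unconditional bound for known $\Sigma$, with $p_*=p$.

## 5 Application to Heritability

Let $h^2=1-\Omega_{yy}/\operatorname{Var}(y)$ be the proportion of variance explained linearly by the features. Shang et al. estimate heritability by the variance of a pre-validated predictor. That quantity can omit the signal that has not been learned. For example, the posterior mean $\hat b$ of an effect vector $b$ satisfies $\mathbb E\|\hat b\|^2=\mathbb E\|b\|^2-\mathbb E\|b-\hat b\|^2$.

Algorithm 1 has no such bias. Put $\hat s^2=\|y\|^2/n$ and $\hat h^2=1-\hat\Omega_{yy}/\hat s^2$. Let $R^2_{PV}=1-\hat T_{yy}/\hat s^2$ be the pre-validated $R^2$.

**Corollary 2.2.** *Under the conditions of Theorem 2(i),*
$$\frac{n\,(\hat h^2-h^2)}{\sqrt{2p_*}\,(1-R^2_{PV})}\xrightarrow{d}N(0,1).$$

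This follows by taking $\psi(\Omega)=\Omega_{yy}$, because the $O_P(n^{-1/2})$ error of $\hat s^2$ is negligible. Any learner multiplies the method-of-moments standard error $\sqrt{2p_*}/n$ by $1-R^2_{PV}$.

## 6 Discussion

For Gaussian features with $n\ll p$ and $p_*\ll n^2$, whitened pre-validation gives valid inference on external predictors however inaccurate the learner is. Accuracy determines only the width of the interval.

Several questions remain. First, our proofs use rotation invariance and do not cover discrete genotypes. Second, whitening mixes subjects, so the procedure does not exploit nonlinear signal, and we claim efficiency only in the Gaussian model. Third, when $p$ is proportional to $n$ we obtain the rate $n^{-1/2}$ but no limit law. Finally, the factor $1/\theta$ is shown to be necessary only for risk conditional on $S$. Prior knowledge of $\Sigma$ could reduce it unconditionally.

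## Appendix A. Proof of Proposition 1

Call a random matrix $\Xi$ with $n$ rows *spherical* if $O\Xi$ has the law of $\Xi$ for every orthogonal $O$.

**Lemma 1.** *Let $\Xi$ be a spherical $n\times k$ matrix, independent of a $\sigma$-field $\mathcal A$. Suppose that in each of $K$ folds, the rows of an $n\times k$ matrix $A$ are functions of $\mathcal A$ and of the rows of $\Xi$ outside that fold. Then*
$$\|\Xi^TA\|_F=O_P\big(\sqrt{K/n}\big)\,\|\Xi\|_F\|A\|_F .$$

*Proof.* Take columns $\xi$ and $a$, with blocks $\xi_l$ and $a_l$ in fold $l$. Let $u_l$ be the direction of $a_l$, chosen arbitrarily if $a_l=0$.

Given $\mathcal A$ and the other rows, the block of $\Xi$ in fold $l$ is still spherical. If the fold has $n_l$ rows, then
$$\mathbb E\frac{(u_l\cdot\xi_l)^2}{\|\xi\|^2}=\mathbb E\frac{\|\xi_l\|^2}{n_l\|\xi\|^2}=\frac1n .$$
Now use $(a\cdot\xi)^2\le\|a\|^2\sum_l(u_l\cdot\xi_l)^2$ and Markov's inequality. ∎

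For the proposition, let $f=y_{PV}/\|y_{PV}\|$. Lemma 1 gives $f\cdot\epsilon=o_P(\sqrt n)$, and $f\cdot\epsilon'=O_P(1)$ by independence. Hence $f\cdot x$ and $f\cdot y$ both equal $\sqrt n\,(\rho+o_P(1))$. Also $x\cdot y/n\to1$ and $\|x\|^2/n\to2$. The coefficient is
$$\frac{x\cdot y-(f\cdot x)(f\cdot y)}{\|x\|^2-(f\cdot x)^2},$$
which gives the claim. ∎

## Appendix B. Proof of Theorem 1

We use the following fact (Muirhead, 1982, Theorem 3.2.11). If $W\sim\mathcal W_n(\nu,\Lambda^{-1})$ and $R$ is a fixed $n\times k$ matrix of full rank, then
$$(R^TW^{-1}R)^{-1}\sim\mathcal W_k\big(\nu-n+k,\ (R^T\Lambda R)^{-1}\big).\tag{1}$$

**Representation of the data.** The completed panel is a spherical $M\times(p+k)$ matrix. So it is a uniformly random orthonormal frame multiplied by an independent factor determined by $(S,B_M,\Omega_M)$. We condition on this triple.

Let $\Gamma=[A\ \ C\ \ C']$ be a standard Gaussian $n\times M$ matrix, with blocks of widths $p$, $k$ and $M-p-k$. Put $W=AA^T$ and $W_+=\Gamma\Gamma^T$. The first $n$ rows of a uniform $M\times M$ orthogonal matrix can be written as $W_+^{-1/2}\Gamma$, and this matrix is independent of $W_+$. We may therefore take
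$$Z=\sqrt M\,W_+^{-1/2}AS^{1/2},\qquad Y=ZB_M+\sqrt M\,W_+^{-1/2}C\,\Omega_M^{1/2},$$
so that
$$G=\frac Mp\,W_+^{-1/2}WW_+^{-1/2}.\tag{2}$$

The matrix $Q=\sqrt{p/M}\,W^{-1/2}W_+^{1/2}G^{1/2}$ is orthogonal. The triples $(G,\tilde Z,\tilde Y)$ and $(QGQ^T,Q\tilde Z,Q\tilde Y)$ lie on the same orbit of the orthogonal group. Both are equivariant functions of $\Gamma$, so both have invariant laws. They therefore have the same law, and we work with the second. With $\Phi=W^{-1/2}C$, it is given by
$$\tilde Z=\sqrt p\,W^{-1/2}AS^{1/2},\qquad \Xi=\sqrt p\,\Phi\,\Omega_M^{1/2},$$
$$G^{-1}=\frac pM\Big(I+\Phi\Phi^T+W^{-1/2}C'C'^TW^{-1/2}\Big).\tag{3}$$

**The conditional law.** Let $\mathcal F$ be generated by $(S,B_M,\Omega_M)$, $W^{-1/2}A$, $\Phi$ and the learner's randomness. The matrix $W^{-1/2}A$ is independent of $(W,C,C')$. The joint density of $(W,\Phi)$ is proportional to
$$\det(W)^{(p+k-n-1)/2}\exp\{-\tfrac12\operatorname{tr}W(I+\Phi\Phi^T)\}.$$
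Hence
$$W\mid\mathcal F\ \sim\ \mathcal W_n\big(p+k,\ (I+\Phi\Phi^T)^{-1}\big).\tag{4}$$

The matrix $R$ is $\mathcal F$-measurable, and $\Psi=R^T(I+\Phi\Phi^T)R$. By (1) and (4),
$$W_1:=(\Psi^{-1/2}R^TW^{-1}R\,\Psi^{-1/2})^{-1}$$
is $\mathcal W_k(p-n+2k,I)$ given $\mathcal F$. Given $\mathcal F$ and $W$, the matrix
$$\mathbf F:=\Psi^{-1/2}R^TW^{-1/2}C'C'^TW^{-1/2}R\,\Psi^{-1/2}$$
is $\mathcal W_k(M-p-k,W_1^{-1})$. Substituting in (3) proves the theorem. ∎

## Appendix C. Proof of Theorem 2

### C.1 The Gaussian model

Every step below also holds given $S$. Standard bounds on extreme Wishart eigenvalues, applied to (2), give $\|G\|+\|G^{-1}\|=O_P(1)$. In case (i) they give
$$\|G-I\|\le C\sqrt{n/p}\quad\text{with probability }1-O(e^{-cn}).\tag{5}$$
In particular $\|\tilde Y\|_F$ and $\|R\|_F$ are $O_P(\sqrt n)$.

**The matrix $\hat T$ is nondegenerate.** The matrix $ZS^{-1/2}$ is independent of $S$ and invariant under right rotations. So $G$ is independent of $(S,\tilde Z)$. It follows that $\Xi_0=G^{-1/2}E$ is spherical and independent of $(S,\tilde Z)$.

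Write $R=\Xi_0+(\tilde ZB-\tilde Y_{PV})$. Since $K=o(n)$, Lemma 1 gives
$$\hat T\succeq\Xi_0^T\Xi_0/n-o_P(1)\succeq\Omega/\|G\|-o_P(1).\tag{6}$$
Thus $R$ has full rank with probability tending to one, and Theorem 1 applies.

**Decomposition.** Put
$$b_n=\frac{(p-n)^2}{\theta p},\qquad \Delta=\frac{p-n}{M-n}(I+\mathbf F)-I .$$
Theorem 1 gives
$$\hat\Omega=\frac{b_n}{n^2}R^T\Phi\Phi^TR+\frac{b_n}{n^2}\Psi^{1/2}\Delta\Psi^{1/2}.\tag{7}$$

**The first term.** Apply (1) conditionally on $C$ to get
$$\Phi^T\Phi=C^TW^{-1}C=\frac n{p-n}\{I+O_P(n^{-1/2})\}.$$
We have $R=\sqrt p\,\Phi\Omega_M^{1/2}+(\tilde ZB_M-\tilde Y_{PV})$, and the bracket has norm $O_P(\sqrt n)$. The matrix $\Phi$ is spherical and independent of $(S,B_M,\Omega_M,\tilde Z)$. So Lemma 1 yields
$$\frac{\sqrt{b_n}}n\Phi^TR=\{I+O_P(n^{-1/2})\}(\Omega_M/\theta)^{1/2}+O_P\Big(\sqrt{\tfrac K{n\theta}}\Big).$$
Since $M\Omega_M\sim\mathcal W_k(M-p,\Omega)$, the first term of (7) is
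$$\Omega+O_P\Big((\theta M)^{-1/2}+\sqrt{K/(n\theta)}\Big).\tag{8}$$

In case (ii) this error and $\Delta$ are both $O_P(n^{-1/2})$, which proves the claim. In case (i) the error in (8), divided by $\sqrt{p_*}/n$, is
$$O_P\big(n/\sqrt{pM}+\sqrt{Kn/p}\big)=o_P(1).$$

**The second term in case (i).** Here $b_n/p_*\to1$, and (8) gives $\Psi/n=\hat T+O_P(n/p_*)$. Let $\nu_1=p-n+2k$ and $\nu_2=M-p-k$. Both tend to infinity, since $M-p\ge p^2/p_*$.

The matrices $\mathcal N_j=\sqrt{\nu_j}(W_j/\nu_j-I)$ converge to independent copies of a symmetric Gaussian matrix $\mathcal N$, with $\operatorname{Var}\operatorname{tr}(H'\mathcal N)=2\operatorname{tr}H'^2$ for symmetric $H'$. Expanding $\mathbf F$ gives, in law,
$$\Delta=\frac{\nu_2}{\nu_1+\nu_2}\Big(\frac{\mathcal N_2}{\sqrt{\nu_2}}-\frac{\mathcal N_1}{\sqrt{\nu_1}}\Big)+o_P(p_*^{-1/2}).$$
As $\nu_2/\{\nu_1(\nu_1+\nu_2)\}\sim1/p_*$, we get $\sqrt{p_*}\,\Delta\xrightarrow{d}\mathcal N$. Consequently
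$$\frac n{\sqrt{p_*}}(\hat\Omega-\Omega)=\hat T^{1/2}(\sqrt{p_*}\,\Delta)\hat T^{1/2}+o_P(1).$$

The matrix $\hat T$ is $\mathcal F$-measurable, while $\Delta$ is independent of $\mathcal F$. By (6) and the delta method, the statistic in (i) converges to $N(0,1)$. Moreover, it is asymptotically independent of any $\mathcal F$-measurable variable.

### C.2 The index model

We compare with the Gaussian model that has the same covariance, and hence the same $\Omega$. Put $U=[ZV\ \ Y]$ and
$$\zeta=n^{-1/2}(U^TU-\mathbb E\,U^TU).$$

**The two models agree given $\zeta$.** In both, $Z-ZVV^T\Sigma$ is a spherical Gaussian matrix independent of $U$. After step 1 of the algorithm, $U$ is uniform among matrices with the given $U^TU$. So the output of the algorithm has the same conditional law given $\zeta$ in the two models.

**The law of $\zeta$.** We use Prokhorov's theorem (see Bally and Caramellino, 2016). For i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some partial sum has an absolutely continuous component. Here a sum of $r+k$ outer products has a density. So the law of $\zeta$ converges in total variation to a nondegenerate normal law in each model.

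Write $f$ for the limiting density in the index model and $g$ for that in the Gaussian model. Both are positive, so the two laws of the output are mutually contiguous. This transfers (ii).

**The statistic is asymptotically independent of $\zeta$.** Consider case (i) in the Gaussian model, and let $\tilde U=[\tilde ZV\ \ \tilde Y]$. The representation in Appendix B gives
$$U^TW_+U/M=\tilde U^TW\tilde U/p .$$
Since $W_+$ is independent of $U$, the left side is $U^TU+O_P(n/\sqrt M)$. By (4), the right side is an $\mathcal F$-measurable matrix plus $O_P(n/\sqrt p)$. Both errors are $o_P(\sqrt n)$. So $\zeta$ is within $o_P(1)$ of an $\mathcal F$-measurable variable.

**Transfer.** Let $h_n(\zeta)$ be the conditional probability that the statistic is at most $t$, minus the standard normal distribution function at $t$. Asymptotic independence gives $\int h_nLg\to0$ for every bounded continuous $L$. The functions $Lg$ are dense in $L^1$ and $|h_n|\le1$, so $\int h_nf\to0$. This proves (i) in the index model. ∎

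## Appendix D. Proof of Theorem 3

We move variance between the noise and a dense component of $B$, and bound the Fisher information for this change. Using weak Gaussian side information to make posterior overlaps concentrate is a known device; see Barbier (2021) and El Alaoui and Montanari (2022).

Given $S=I$, we have $Z=\sqrt M\,O\Pi^T$. Here $O$ is a uniform $n\times M$ matrix with orthonormal rows, and $\Pi$ selects the first $p$ coordinates. Given $(S,Z)$, the other panel rows have a law free of $(B,\Omega)$, so we may ignore them.

The $M$ squared row norms in the panel are exchangeable with a constant sum, so they are nonpositively correlated. Each has variance at most $2p$. Thus
$$\mathbb E(\|Z\|_F^2-np)^2\le2np.\tag{9}$$

### D.1 A one-parameter family

Put $A=THT$ and $v_0=\operatorname{tr}(HA)=v(T)/2$. Fix a small $\eta>0$. Draw independently:

- $t$, from a smooth density with finite Fisher information supported on $|t|\le\eta/(2\|A\|)$;
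- $u$ uniform on $[\eta,2\eta]$ and $s$ uniform on $[\eta n,2\eta n]$;
- $B_*\sim\pi_n$ and standard Gaussian $p\times k$ matrices $N_1,N_2$.

Set
$$B=B_*+p^{-1/2}N_1(\eta I-tA)^{1/2},\qquad \Omega=\Omega_0+uI+tA,\qquad L=sB+\sqrt s\,N_2 .$$
We give the statistician $D=(Z,Y,L,u,s)$. For small $\eta$, the pair $(B,\Omega)$ lies in $\Theta_n$ except with probability $O(e^{-cp})$.

We may truncate $\hat\psi$ to a bounded interval. The van Trees inequality (Gill and Levit, 1995) then bounds its maximal risk below by
$$\frac{\{\mathbb E\,\partial_t\psi(\Omega)\}^2}{\mathcal I+O_\eta(1)}-O(e^{-cp}),\tag{10}$$
where $\mathcal I$ is the average Fisher information about $t$ in $D$. The numerator tends to $v_0^2$ as $\eta\to0$.

Let $\langle\cdot\rangle$ denote the posterior mean over $B$ given $(D,t)$, and write $\mathring X=X-\langle X\rangle$. Put
$$\Lambda=\Omega^{-1},\qquad F=(Y-ZB)\Lambda,\qquad \xi=L-sB,\qquad P=\frac{F^T(ZZ^T-pI)F}{n^2}.$$
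Apply the heat equation to the two Gaussian convolutions that depend on $t$. This shows that the score is the posterior mean of
$$-\frac1{2p}\operatorname{tr}A\Big\{n^2P+2F^TZ\xi+(\xi^T\xi-psI)-(\|Z\|_F^2-np)\Lambda\Big\}.$$
The last three terms in braces have $L^2$ norms $O(\sqrt{nsp})$, $O(s\sqrt p)$ and $O(\sqrt{np})$. Hence, with $C$ independent of $\eta$,
$$\sqrt{\mathcal I}\le\frac{n^2}{2p}\,\big\|\langle\operatorname{tr}AP\rangle\big\|_{L^2}+(C\sqrt\eta+o(1))\frac n{\sqrt p}.\tag{11}$$

From here on constants may depend on $\eta$. Write $\varepsilon_n=\sqrt p/n$. Since $F$ is independent of $Z$, we have $\|P\|_{L^2}=O(\varepsilon_n)$.

### D.2 Concentration of overlaps

Let $B^0$ be the true matrix and let $B^1,B^2,\dots$ be independent posterior draws. Given $(D,t)$, all of them are i.i.d. Define $F^i$ and $P^i$ accordingly.

The quantities $\|B^i\|_F$, $\|F^i\|_F/\sqrt n$ and $\|ZZ^T-pI\|/\sqrt{np}$ have bounded moments, and exceed a constant with probability $O(e^{-cn})$. The same holds for $\sqrt n/\|F^0a\|$ for each fixed $a\ne0$. By Hölder's inequality, the exceptional events contribute exponentially little to the expectations below. We therefore treat these quantities as bounded.

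An *overlap* is an entry of $B^{iT}B^j$ or of $F^{iT}QF^j/n$, where $Q$ is a symmetric function of $Z$ with bounded operator norm. We allow $i=j$.

**Lemma 2.** *Every overlap equals a function of $(D,t)$ plus $O_{L^2}(n^{-1/2})$. The same holds for polynomials in overlaps of fixed degree with bounded coefficients.*

*Proof.* For $i=j$, we have, in $L^2$,
$$B^TB=Y^TY/n-\Omega+O(n^{-1/2}),\qquad F^TQF/n=\Lambda\operatorname{tr}Q/n+O(n^{-1/2}).$$

For $i\ne j$, let $C_B$ and $C_F$ be the posterior covariance matrices of the vectorized $B$ and $F$. Differentiating the posterior gives
$$\nabla_L\langle B\rangle=C_B,\qquad \nabla_Y\langle F\rangle=I\otimes\Lambda-C_F.$$
Also $-\langle F\rangle$ is the gradient of the log conditional density of $Y$. The standard identities for Gaussian channels (Payaró and Palomar, 2009) state that, with the other parameters fixed,
$$-\partial_s\,\mathbb E\operatorname{tr}C_B=\mathbb E\|C_B\|_F^2,\qquad -\partial_u\,\mathbb E\|\langle F\rangle\|_F^2=\mathbb E\|\nabla_Y\langle F\rangle\|_F^2 .$$
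Averaging over $s$ and $u$ gives
$$\mathbb E\|C_B\|_F^2=O(1/n),\qquad \mathbb E\|\nabla_Y\langle F\rangle\|_F^2+\mathbb E\|C_F\|_F^2=O(n).\tag{12}$$
These bounds control $\mathring B^{iT}\mathring B^j$ and $\mathring F^{iT}Q\mathring F^j/n$.

For the cross terms we use the second-order Stein inequality (Bellec and Zhang, 2021). For a standard Gaussian vector $N$ and a smooth vector field $f$,
$$\mathbb E\{N\cdot f(N)-\operatorname{div}f(N)\}^2\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_F^2 .$$
Apply it to the noise in $L$, with $f$ a column of $\langle B\rangle$. Both $L$ and the divergence are functions of $(D,t)$. So $\langle B\rangle^TB^0$ equals such a function, up to a mean squared error of order $1/n+\mathbb E\|C_B\|_F^2$.

Apply it also to the standardized noise in $Y$, with $f$ a column of $Q\langle F\rangle$. By (12), $\langle F\rangle^TQF^0$ equals a function of $(D,t)$ up to a mean squared error $O(n)$. The statement for polynomials follows from boundedness. ∎

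### D.3 Integration by parts

Fix $a\in\mathbb R^k\setminus\{0\}$, and put $f^0=F^0a$ and $g^0=Z^Tf^0/n$. Let $\nabla$ denote the derivative at $\alpha=0\in\mathbb R^p$ along
$$Z\mapsto Z+f^0\alpha^T/n .$$
We hold $B^0$, the true noise and $L$ fixed, so $Y$ moves with $Z$. Put $m=M-n+1$ and $J=I-Z^TZ/M$. Then $0\preceq J\preceq I$, and $I-J$ has rank $n$.

**Lemma 3.** *For smooth functions $\phi$ of $(Z,Y)$, vector-valued in (13) and scalar in (14), which may also depend on the variables held fixed,*
$$\mathbb E[g^0\cdot\phi]=\frac M{m-1}\,\mathbb E\operatorname{tr}(J\nabla\phi),\tag{13}$$
$$\mathbb E[P_a\phi]=\frac{M^2}{m^2}\,\mathbb E\operatorname{tr}\{(J^2-\lambda J)\nabla^2\phi\}+\mathbb E\Big[\frac{n^2P_a\,g^0\cdot\nabla\phi}{m^2\|f^0\|^2}\Big].\tag{14}$$
*Here $\lambda=p/M+O_{L^2}(1/M)$ and $P_a=a^TP^0a+O_{L^2}(1/n)$.*

*Proof.* Condition on the variables held fixed and on the part of $O$ orthogonal to $f^0$. Then $\omega=O^Tf^0/\|f^0\|$ is uniform on the unit sphere of an $m$-dimensional subspace. The tangent projection at $\omega$ is $\mathcal P=I-O^TO$.

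On this sphere, for a vector field $X$ and a symmetric $Q_0$ with trace zero on the subspace,
$$(m-1)\,\mathbb E[\omega\cdot X]=\mathbb E\operatorname{tr}(\mathcal P\nabla_\omega X),$$
$$m^2\,\mathbb E[(\omega^TQ_0\omega)\phi]=\mathbb E\big[\operatorname{tr}(\mathcal PQ_0\mathcal P\,\nabla_\omega^2\phi)+(\omega^TQ_0\omega)\,\omega\cdot\nabla_\omega\phi\big].$$
The first identity is the divergence theorem. In the second, the right side is the mean contraction of $Q_0$ with the spherical Hessian of $\phi$. By rotation equivariance it depends only on the degree-two harmonic part of $\phi$, and is a multiple of the left side. Taking $\phi=\omega^TQ_0\omega$ makes both sides $2m\operatorname{tr}Q_0^2/(m+2)$, which fixes the constant.

Now take $X=\Pi^T\phi$ and $Q_0=\Pi^T\Pi-\lambda I$, with $\lambda$ chosen to make the trace vanish. Put $P_a=M\|f^0\|^2\,\omega^TQ_0\omega/n^2$. Then (13) and (14) follow from
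$$g^0=\frac{\sqrt M\|f^0\|}n\Pi\omega,\qquad \nabla_\omega=\frac{n\sqrt M}{\|f^0\|}\Pi^T\nabla,\qquad \Pi\mathcal P\Pi^T=J .$$
Finally,
$$m(\lambda-p/M)=\|\Pi\omega\|^2-p/M-(\|Z\|_F^2-np)/M,$$
which is $O_{L^2}(1)$ by (9). ∎

Put $q=\langle F\rangle^T\langle F\rangle/n$ and $V_B=\langle\mathring B^T\mathring B\rangle$.

**Lemma 4.** *We have $q(\Omega+V_B)\to I$ in probability, and*
$$\mathbb E\langle\operatorname{tr}AP\rangle^2=2\theta\varepsilon_n^2\,\mathbb E\operatorname{tr}(AqAq)+o(\varepsilon_n^2).$$

*Proof.* For a posterior draw put $d=B^0-B$, so that $Zd=(F-F^0)\Omega$. The perturbation changes $F$ to $F+f^0\alpha^Td\Lambda/n$. The log-likelihood $\ell$ of the draw therefore satisfies
$$\nabla\ell=-w,\qquad w=d\,F^Tf^0/n,\qquad \nabla^2\ell=-\|f^0\|^2\,d\Lambda d^T/n^2 .$$
Fix $c\in\mathbb R^k$.

*First claim.* Let $\chi=a^T\{q(\Omega+V_B)-I\}c$. It is the posterior mean of a polynomial in overlaps with $Q=I$. Its gradient is $O(1/n)$ plus a posterior covariance of that polynomial with a sum of vectors $w^i$. By Lemma 2, $\mathbb E\|\nabla\chi\|\to0$.

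Apply (13) to $\phi=\chi\langle dc\rangle$. Lemma 2 gives, in $L^1$,
$$g^0\cdot\langle dc\rangle=a^T(q\Omega-I)c+o(1),$$
$$\operatorname{tr}(J\nabla\langle dc\rangle)=-\langle\mathring w^TJ\mathring d\,c\rangle=-a^TqV_Bc+o(1).$$
In the last step, replacing $J$ by $I$ costs $O(n/M)$. Hence $\mathbb E\chi^2\to0$. Since $a$ and $c$ are arbitrary, the claim follows.

*Second claim.* Put
$$\Upsilon=c^TPc,\qquad f=Fc,\qquad g=Z^Tf/n,\qquad h=d\Lambda c,\qquad \rho=f\cdot f^0/n .$$
Then $\Upsilon=\|g\|^2-p\|f\|^2/n^2$, and the perturbation acts by
$$f\mapsto f+\frac{(\alpha\cdot h)f^0}n,\qquad g\mapsto g+\frac{(\alpha\cdot h)g^0+\rho\alpha}n+\frac{\|f^0\|^2(\alpha\cdot h)\alpha}{n^3}.$$
Therefore
$$\nabla\Upsilon=\frac2n\Big\{\rho g+\frac{f^T(ZZ^T-pI)f^0}{n^2}\,h\Big\}=O(\varepsilon_n/\sqrt n),$$
$$\nabla^2\Upsilon=\frac2{n^2}\Big\{\rho^2I+(a^TP^0a)hh^T+\rho(hg^{0T}+g^0h^T)+\frac{\|f^0\|^2}n(hg^T+gh^T)\Big\}.$$

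For any symmetric $\Gamma$, differentiating the posterior twice gives
$$\operatorname{tr}(\Gamma\nabla^2\langle\Upsilon\rangle)=\langle\operatorname{tr}\Gamma\nabla^2\Upsilon\rangle-2\langle\nabla\Upsilon^T\Gamma\mathring w\rangle+\langle\mathring\Upsilon\operatorname{tr}\Gamma\nabla^2\ell\rangle+\langle\mathring\Upsilon\,\mathring w^T\Gamma\mathring w\rangle.\tag{15}$$
If $\|\Gamma\|=O(1)$, this expression is $O_{L^2}(\varepsilon_n)$, and so is $\nabla\langle\Upsilon\rangle$.

Take $\phi=\langle\Upsilon\rangle$ in (14). The last term there is $O(\varepsilon_n^2\sqrt{np}/M^2)$. Replacing $P_a$ by $a^TP^0a$ and $\lambda$ by $p/M$ costs $O(\varepsilon_n/n)$. Both errors are $o(\varepsilon_n^2)$. It remains to evaluate (15) at
$$\Gamma=J^2-\frac pMJ=\theta I+\frac1MZ^T\Big\{\frac{ZZ^T}M-(1+\theta)I\Big\}Z,\qquad \operatorname{tr}\Gamma=\theta p+O(n).$$

By Lemma 2, the first term of (15) has expectation $2\theta\varepsilon_n^2\,\mathbb E(a^Tqc)^2+o(\varepsilon_n^2)$. The second is $O(\varepsilon_n/\sqrt n)$, and the third has expectation $O(\varepsilon_n/n)$.

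The fourth term equals
$$\big\langle\mathring\Upsilon^1\,(w^1-w^2)^T\Gamma(w^1-w^3)\big\rangle .$$
Since $Zd=(F-F^0)\Omega$, the bilinear form here is a polynomial in overlaps with bounded coefficients. We may subtract from it any function of $(D,t)$, because $\langle\mathring\Upsilon\rangle=0$. Lemma 2 and the Cauchy–Schwarz inequality then bound the expectation by $O(\varepsilon_n/\sqrt n)$.

As $p/n\to\infty$, we have $n^{-1/2}=o(\varepsilon_n)$. Hence
$$\mathbb E\big[\langle a^TPa\rangle\langle c^TPc\rangle\big]=\mathbb E\big[(a^TP^0a)\langle\Upsilon\rangle\big]=2\theta\varepsilon_n^2\,\mathbb E(a^Tqc)^2+o(\varepsilon_n^2).$$
Summing over pairs of eigenvectors of $A$, weighted by their eigenvalues, finishes the proof. ∎

### D.4 Completion of the proof

Take $2\eta\le\delta$. A rule that sees data from $(B_*,\Omega_0)$, together with $B_*+N/\sqrt{\delta n}$, can generate $(D,t)$ itself. It draws $(t,u,s,N_1)$, adds the known matrix $B-B_*$ to the signal, and adds the required noise. It can then output $\langle B\rangle-(B-B_*)$.

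By Lemma 2, the error matrix of this rule is $\Omega_0+V_B+o_P(1)$. The hypothesis of the theorem therefore gives
$$\Omega+V_B\succeq\Omega_0+V_B\succeq T-o_P(1).$$
By Lemma 4, $q\preceq T^{-1}+o_P(1)$. The map $q\mapsto\operatorname{tr}(AqAq)$ is increasing on positive semidefinite matrices, and it equals $v_0$ at $T^{-1}$. Since $\theta$ is bounded below, (11) and Lemma 4 give
$$\mathcal I\le\frac{n^2}{2p_*}\{v_0+C\sqrt\eta+o(1)\},$$
with $C$ independent of $\eta$. Insert this in (10), let $n\to\infty$, and then let $\eta\to0$. The resulting bound is $2v_0=v(T)$. ∎

## Appendix E. Proof of Theorem 4

**A pilot estimate.** Set aside $\lfloor\delta n\rfloor$ subjects and run Algorithm 1 on them with zero predictions. By Theorem 2, the result satisfies $\bar\Omega=\Omega_0+O_P(\sqrt p/n)$.

Remove these subjects from the panel and condition on them. The rest follow the same model, with $n'=\lceil(1-\delta)n\rceil$ labelled subjects and a panel covariance $S'\preceq(1+o(1))I$. The value of $p_*$ changes by a factor $1+o(1)$. Below, $\kappa$, $G$ and $\Xi_0=G^{-1/2}E$ refer to this reduced data set.

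By (1) and (3), $u^TG^{-1}u=1/\kappa+O_P(p^{-1/2})$ for every fixed unit vector $u$. Since $E$ is independent of $G$,
$$\tilde\Omega:=\Xi_0^T\Xi_0/n'=\Omega_0/\kappa+O_P(n^{-1/2}).$$

**The converted learner.** For each fold, take $n_1=\lfloor(1-2\delta)n\rfloor$ whitened training rows $(\tilde Z_1,\tilde Y_1)$. Draw an independent $G_1$ from the law of the relationship matrix of $n_1$ subjects. Put $\eta=C\sqrt{n/p}$, so that $G_1\preceq(1+\eta)I$ with probability tending to one by (5). Give the original rule
$$Z'=G_1^{1/2}\tilde Z_1,\qquad Y'=G_1^{1/2}\tilde Y_1+E',$$
where $E'$ is Gaussian with covariance $\{(1+\eta)I-G_1\}\otimes\bar\Omega/\kappa$. Use its output $\hat B$ to predict the held-out rows linearly, rescaling if the bound on predictions is exceeded. If the stated covariance is not positive semidefinite, predict zero.

**The rule keeps its accuracy.** The matrix $Z'$ has exactly the law of $n_1$ unwhitened rows. It remains to compare the noise.

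Given $\tilde\Omega$, the matrix $\Xi_0$ is a scaled uniform frame with $k$ columns. Since $n_1/n'$ is bounded away from one, the density of $n_1$ of its rows is at most a constant times that of independent $N(0,\tilde\Omega)$ rows (Diaconis, Eaton and Lauritzen, 1992). With such Gaussian rows in their place, the covariance of $Y'-Z'B$ differs from $(1+\eta)I\otimes\Omega_0/\kappa$ by
$$G_1\otimes(\tilde\Omega-\Omega_0/\kappa)+\{(1+\eta)I-G_1\}\otimes(\bar\Omega-\Omega_0)/\kappa .$$

This matrix has operator norm $o_P(1)$. Its Frobenius norm is $O_P(1)$, because $\|G_1\|_F=O_P(\sqrt n)$ and $\|(1+\eta)I-G_1\|_F=O_P(n/\sqrt p)$. So the conditional chi-square divergence between the two Gaussian laws is $O_P(1)$.

The law of $(B,Z',Y')$ is therefore contiguous to the unwhitened model with noise covariance $(1+\eta)\Omega_0/\kappa$, which tends to $\Omega_0$. It follows that $\operatorname{Err}(\hat B)\preceq T+o_P(1)$.

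**The held-out error.** Given the training rows, the held-out rows of $\tilde ZS'^{-1/2}/\sqrt p$ form a uniform orthonormal frame in a subspace of dimension $p-n_1\sim p$. They are independent of the noise. Hence, in a fold with $n_l$ rows and residuals $R_l$,
$$R_l^TR_l/n_l\preceq\Omega_0+(\hat B-B)^TS'(\hat B-B)+o_P(1)\preceq T+o_P(1).$$
If the bound on predictions is large enough, rescaling occurs with probability tending to zero. Averaging over the $K$ folds gives $\hat T\preceq T+o_P(1)$. The statement about the standard error follows because $v$ is increasing. ∎

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Information and Inference* 10.

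Bayati, M., Erdogdu, M. A. and Montanari, A. (2013). Estimating LASSO risk and noise level. *Advances in Neural Information Processing Systems* 26.

Bellec, P. C. (2020). Out-of-sample error estimation for M-estimators with convex penalty. arXiv:2008.11840.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Celentano, M. and Montanari, A. (2021). CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.

Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

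Diaconis, P., Eaton, M. L. and Lauritzen, S. L. (1992). Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics* 19.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Höfling, H. and Tibshirani, R. (2008). A study of pre-validation. *Annals of Applied Statistics* 2.

Janson, L., Barber, R. F. and Candès, E. (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. *Journal of the Royal Statistical Society B* 79.

Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electronic Journal of Statistics* 9.

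Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science* 35.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory* 55.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Shang, J., Chatterjee, S., Hastie, T. and Tibshirani, R. (2025). Pre-validation revisited. arXiv:2505.14985.

Song, Y., Lin, X. and Sur, P. (2024). HEDE: Heritability estimation in high dimensions by ensembling debiased estimators. arXiv:2406.11184.

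Tibshirani, R. and Efron, B. (2002). Pre-validation and inference in microarrays. *Statistical Applications in Genetics and Molecular Biology* 1.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
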